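\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\CBall}{\mathbb{B}^{\mathbb{C}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vb}{\bar V}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\pimpc}{\pi_{\mathrm{mpc}}}
\newcommand{\pirs}{\pi^{\mathrm{rs}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\MPC}{MPC}
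\DeclareMathOperator{\Unif}{Unif}

\title{An Exponential Advantage of Barrier Smoothing in Imitation Learning for MPC with Unknown State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the constraints of a Model Predictive Controller (MPC) by a log-barrier has been proposed as a way to make it easier to imitate. Existing analyses verify a sufficient condition, smoothness, and leave open whether the barrier saves any demonstrations. We prove that it can save exponentially many. In our setting the plant is linear, stabilizable and known, with an invertible state matrix and known input costs and limits. The quadratic state cost and the polytopic state constraints are unknown. The learned controller must be safe and nearly optimal from \emph{every} initial state that is feasible with a given margin and cost budget. For a barrier expert with a small weight and a polynomially long horizon, polynomially many trajectories recorded to polynomially many bits suffice. This holds for every polytope, and for every initial distribution of bounded density that gives non-negligible mass to states of bounded cost. For nondegenerate constraints, polynomially many noisy labels near the origin suffice, and learning takes polynomial time. In contrast, on a nondegenerate family in dimension $d$, exact MPC requires $2^{\Omega(d)}$ labels even if they are noiseless and adaptively chosen, and every randomized smoothing of it requires $2^{\Omega(d)}$ noisy labels.
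\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}
A policy fitted to expert demonstrations must eventually act in states that the demonstrations did not cover \cite{ross}. This is a serious concern when the expert is a constrained linear Model Predictive Controller (MPC). Such a controller is piecewise affine, possibly with exponentially many pieces \cite{bemporad}, and its action does not depend on the constraints that are inactive. A learner can therefore fit the data perfectly and still violate a constraint the first time it matters.

Pfrommer et al.\ \cite{source} proposed imitating \emph{barrier MPC} \cite{wills} instead. They bounded its first two derivatives, sharpened the bounds in \cite{improved}, and combined them with the theory of imitating smooth, stable experts \cite{tasil,tu}. The resulting guarantee covers most initial states drawn from the training distribution, given a stability hypothesis and a learner that matches Jacobians. In their experiments the barrier also outperforms randomized smoothing \cite{duchi}. Smoothness alone does not explain this, since both experts are smooth, and their analysis gives no lower bound on the number of demonstrations. Does the barrier reduce the amount of data that imitation requires?

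We show that it does, by an exponential factor, for guarantees that hold uniformly over initial states. We consider a learner that knows the dynamics, the input cost and the input limits, but not the state cost or the state constraints. The state matrix is assumed invertible, as it is for any sampled continuous-time system. We call a policy \emph{faithful} if it satisfies all constraints for all time, and is nearly optimal, from every initial state that is feasible with margin $\gamma$ within a given cost budget. Our upper bounds apply to barrier experts with weight $O(\gamma)$ and a polynomially long horizon.
\begin{itemize}
\item \emph{Every polytope is learnable} (Theorem~\ref{thm:main}). Any barrier MPC that reproduces polynomially many trajectories to polynomially many bits yields a faithful policy. The initial distribution needs only a bounded density and non-negligible mass on states of bounded cost. We assume neither coverage nor closed-loop stability, and we use no Jacobians.
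\item \emph{Nondegenerate polytopes are learnable efficiently under noise} (Theorem~\ref{thm:noisy}). If the data cover a small ball around the origin, then polynomially many noisy labels and polynomial time suffice, even with a single input. The nondegeneracy condition holds with high probability for polynomially many randomly perturbed constraints. Without it we obtain a bound whose exponent grows like $\gamma^{-1/2}$ up to logarithms, and this exponent is necessary for data near the origin (Theorem~\ref{thm:tight}).
\item \emph{The baselines need exponentially many labels} (Theorem~\ref{thm:lower}). With a single unknown constraint in dimension $d$, exact MPC requires $2^{\Omega(d)}$ labels, even if they are noiseless and chosen adaptively as in on-policy methods \cite{ross,ahn}. Under label noise, so does randomized smoothing with any smoothing distribution.
\end{itemize}

Our starting point is \cite[Lemma~4.5]{source}, which writes the Jacobian of barrier MPC as a convex combination of the explicit MPC gains. It is used there as an upper bound. But its weights are all strictly positive, which suggests that every constraint leaves a trace at every state. We show how to read that trace. The policy near the origin determines the power sums $\sum_i(a_i^\top x)^j$ of the unknown constraints, up to terms that telescope along trajectories, and a bounded number of these power sums suffices to enforce the constraints everywhere.

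Several ingredients come from earlier work. Sontag \cite{sontag} showed that $2r+1$ exact generic experiments determine the behavior of an analytic model with $r$ parameters, with no bound on the precision required. The telescoping terms are the potential shaping of \cite{ng}, which also governs identifiability in inverse reinforcement learning \cite{cao} and in underactuated inverse LQR \cite{yu}. Anari et al.\ \cite{anari} used Chebyshev polynomials to approximate the largest of $n$ numbers from their power sums; we adapt their idea and use their lower bound. Fitting an MPC to demonstrations, with or without a barrier, is the method of \cite{amos,jin}. Constraint inference has also been approached through optimality conditions \cite{chou} and through convex hulls of demonstrations \cite{lindner}. We know of no earlier result that separates smoothed from unsmoothed MPC in sample complexity.

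Our results concern the information carried by demonstrations. Unlike the black-box learners of \cite{source,improved}, ours use the plant model, and the policies they return solve a convex program online.

\section{Problem Setup and Background}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $M^\dagger$ for the pseudoinverse. The closed balls of radius $r$ about the origin in $\R^d$ and $\mathbb{C}^d$ are $\Ball_r$ and $\CBall_r$. The \emph{degree-$j$ component} of a function is the homogeneous part of degree $j$ of its Taylor series at the origin. By Cauchy's estimate, if a holomorphic function is bounded by $M$ on $\CBall_r$, then this component is bounded by $Mr^{-j}$ on $\CBall_1$.

The system has state $x_t\in\R^d$ and input $u_t\in\R^{d_u}$. Its dynamics and stage cost are
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t,\qquad \tfrac12u_t^\top Ru_t+\tfrac12x_{t+1}^\top Qx_{t+1}.
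\end{equation}
The constraints are $u_t\in U$ and $x_{t+1}\in X$ for $t\ge0$, where
\[
U=\{u: A_uu\le\one\},\qquad X_0=\{x:A_xx\le\one\},\qquad X=\{x\in X_0:Gx\le\one\}.
\]
The polytopes $U$ and $X_0$ are bounded, and $G$ has rows $a_1^\top,\dots,a_k^\top$. The learner knows the \emph{plant} $(A,B,R,A_u,A_x)$ and the scalar parameters introduced below. It does not know the \emph{task} $\theta=(Q,G)$. One may think of $X_0$ as a large bounding box.

\begin{assumption}\label{as:plant}
The matrix $A$ is invertible and $B$ has full column rank. There are $\chi\ge2$ and $R_X,D\ge1$ such that:
\begin{enumerate}[(i),nosep]
\item $A,A^{-1},B,B^\dagger,A_u,A_x,G$ have norm at most $\chi$, and $I\preceq Q,R\preceq\chi I$;
\item from every $x_0$, some unconstrained inputs achieve $\sum_{t\ge0}(\|u_t\|^2+\|x_{t+1}\|^2)\le\chi\|x_0\|^2$;
\item $X_0\subseteq\Ball_{R_X}$, and $a_i^\top x\ge-D$ for all $i$ and all $x\in X$.
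\end{enumerate}
\end{assumption}
This assumption is in force throughout. Condition (ii) quantifies stabilizability. In (iii) one can always take $D=\chi R_X$, and $D=1$ if $X$ is symmetric. We let $\Theta$ be the set of all $(Q,G)$ with $I\preceq Q\preceq\chi I$, $G\in\R^{k\times d}$ and $\|G\|\le\chi$. The letter $C$ denotes a sufficiently large quantity of the form $\chi^{O(1)}$, which may change between occurrences. It depends on no other parameter, and $O(\cdot)$ hides only absolute constants.

The \emph{exact MPC} with horizon $T$ minimizes the sum of the first $T$ stage costs subject to $u_t\in U$ and $x_{t+1}\in X$ for $0\le t<T$. Its first input is $\pimpc(x_0)$. Where the problem is infeasible we set $\pimpc(x_0)=0$.

\section{Motivating the Barrier: Imitation from Every Initial State}\label{sec:goal}
We now state the learning goal, which is the same for all experts. Fix a margin $\gamma\in(0,\frac12]$, a cost budget $\Vb\ge1$, and $H\in\{1,2,\dots,\infty\}$. A \emph{plan} is an infinite square-summable trajectory of \eqref{eq:system} with $u_t\in U$ and $x_{t+1}\in X_0$ for $t\ge0$, and with $(x_t,u_t)=0$ for $t\ge H$. Let $V^\star_\gamma(x_0)$ be the least total cost of a plan from $x_0$ with $Gx_t\le(1-\gamma)\one$ for all $t\ge1$. For $H=\infty$, $V_0^\star$ is the optimal cost of the constrained problem. For finite $H$, it is the value of MPC with a terminal equality constraint. Our upper bounds do not depend on $H$.

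\begin{definition}[Faithful policy]\label{def:faithful}
A state-feedback policy is \emph{faithful} to $\theta$ if, for every $x_0$ with $V^\star_\gamma(x_0)\le\Vb$, its closed loop satisfies $u_t\in U$ and $x_{t+1}\in X$ for all $t\ge0$ and has total cost at most $(1+\gamma)V^\star_\gamma(x_0)$.
\end{definition}

A faithful policy drives all these states to the origin, since its cost is finite. It also tracks the optimal trajectory $x_t^\star$. Indeed, let $H=\infty$ and suppose $V^\star_{\gamma_0}(x_0)\le\Vb$ for some $\gamma_0\in[\gamma,1]$. Strong convexity of the cost and convexity of $\gamma\mapsto V^\star_\gamma(x_0)$ give
\[
\sum_{t\ge0}\|x_t-x_t^\star\|^2\le2\big[(1+\gamma)V_\gamma^\star(x_0)-V_0^\star(x_0)\big]\le4\gamma\Vb/\gamma_0 .
\]

\subsection{Exact MPC and Randomized Smoothing}
We begin with the two baselines of \cite{source}.

\begin{definition}[Randomized smoothing]
For any distribution $\mathcal P$ on $\R^d$, let $\pirs(x):=\E_{w\sim\mathcal P}[\pimpc(x+w)]$.
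\end{definition}

A \emph{query} to an expert $\pi$ names a state $x$ and returns $\pi(x)+\sigma\zeta$, with a fresh $\zeta\sim\mathcal N(0,I)$. Queries may be adaptive. This covers sampling from any fixed distribution, rolling out the returned inputs, and on-policy data collection.

\begin{theorem}\label{thm:lower}
Let $d\ge32$, $A=-I$, $B=Q=R=I$, and $X_0=U=[-1,1]^d$. Let $H=\infty$, $\Vb=d/2$, $\gamma\le1/20$, and let $T$ be arbitrary. Draw $s$ uniformly from $\{\pm1\}^d$, and let the only unknown constraint be $s^\top x\le d/4$. A learner that makes $N$ queries returns a faithful policy with probability at most
\begin{enumerate}[(a),nosep]
\item $3Ne^{-d/32}+2e^{-d/8}$ if the expert is $\pimpc$, for any $\sigma\ge0$;
\item $3N\sigma^{-1}\sqrt d\,e^{-d/32}+2e^{-d/8}$ if the expert is $\pirs$, for any fixed $\mathcal P$ and any $\sigma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that one policy is faithful to few tasks. Let $\varphi$ be the golden ratio. The unconstrained optimal closed loop is $x_{t+1}=-\varphi^{-2}x_t$, and its cost is $\frac12(\varphi-1)\|x_0\|^2$. Start at $x_0=-v$ with $v\in\{\pm1\}^d$. Any trajectory through $x_1$ then costs at least
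\begin{equation}\label{eq:golden}
\tfrac12\|x_1-v\|^2+\tfrac\varphi2\|x_1\|^2=\tfrac{d}{2\varphi}+\tfrac{\varphi^2}{2}\|x_1-\varphi^{-2}v\|^2 .
\end{equation}
Moving directly to the origin shows that $V^\star_\gamma(-v)\le\Vb$ for every task. A policy faithful to task $v$ must therefore have $v^\top x_1\le d/4$. By \eqref{eq:golden}, its cost is at least $\frac d{2\varphi}\big(1+\varphi^3(\varphi^{-2}-\frac14)^2\big)>1.07\frac d{2\varphi}$. If $|s^\top v|\le d/2$, the unconstrained optimal trajectory satisfies $4|s^\top x_t|/d\le2\varphi^{-2}<1-\gamma$ for $t\ge1$. Then $V_\gamma^\star(-v)=\frac d{2\varphi}$ for task $s$, and the policy is not faithful to $s$. By Hoeffding's inequality, a policy is faithful to at most a $2e^{-d/8}$ fraction of the tasks.

Next, let $\pi_0$ be the exact MPC without the unknown constraint, and fix a state $x$. If $x$ is infeasible for $\pi_0$, it is infeasible for every task. Otherwise the optimal predicted states of $\pi_0$ satisfy $\|x_t\|^2\le d$ and $\sum_{t\ge1}\|x_t\|^2\le3d$, because one can take any feasible step and then move to the origin. When these states satisfy the unknown constraint, $\pimpc(x)=\pi_0(x)$. We have $e^{-a/y}\le ye^{-a}$ for $a\ge1$ and $0<y\le1$, so Hoeffding's inequality gives
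\begin{equation}\label{eq:blind}
\Prob_s[\pimpc(x)\ne\pi_0(x)]\le\sum_{t\ge1}\exp\Big(-\frac{d^2}{32\|x_t\|^2}\Big)\le\sum_{t\ge1}\frac{\|x_t\|^2}{d}e^{-d/32}\le3e^{-d/32}.
\end{equation}

For (a), run the learner against $\pi_0$. Its queries and output are then independent of $s$, so the output is faithful with probability at most $2e^{-d/8}$. By \eqref{eq:blind}, this run coincides with the run against $\pimpc$ except with probability $3Ne^{-d/32}$.

For (b), run the learner against the smoothing $\pirs_0$ of $\pi_0$. The set $U$ has diameter $2\sqrt d$, so \eqref{eq:blind} gives $\E_s\|\pirs(x)-\pirs_0(x)\|\le6\sqrt d\,e^{-d/32}$ for every $x$. Gaussians with covariance $\sigma^2I$ whose means differ by $\Delta$ are within total variation distance $\|\Delta\|/(2\sigma)$. Coupling the two runs one query at a time proves the claim.
\end{proof}

Randomized smoothing thus makes the expert smooth while leaving it almost blind to the unknown constraint. We show next that the barrier behaves differently.

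\section{Our Approach to Extrapolation: Barrier MPC}\label{sec:barrier}
Let $\beta(s)=-\log(1-s)-s$ for $s<1$, and $\beta(s)=\infty$ otherwise. Then $\beta\ge0$, and $\beta(s)=\sum_{j\ge2}s^j/j$ for $|s|<1$. For a vector argument, $\beta$ denotes the sum over the entries. From here on, the barrier weight satisfies
\begin{equation}\label{eq:eta}
0<\eta\le\gamma/(8\chi^2).
\end{equation}

\begin{problem}[Barrier MPC]\label{prob:barrier}
Define the input and state costs
\[
c(u)=\tfrac12u^\top Ru+\eta\beta(A_uu),\qquad q(x)=\tfrac12x^\top Qx+\eta\beta(A_xx)+\eta\beta(Gx).
\]
Minimize $\sum_{t=0}^{T-1}[c(u_t)+q(x_{t+1})]$ over trajectories $z=(u_0,x_1,\dots,u_{T-1},x_T)$ from $x_0$. We write $V_T(x_0)$ for the value, with $V_0=0$. We write $z_T(x_0)$ for the minimizer and $\pi_\theta(x_0)$ for its first input.
\end{problem}
This is the recentered barrier MPC of \cite[Problem~4.2]{source} with time-invariant weights; the two recenterings differ by a function of $x_0$ alone. The objective is strongly convex and blows up at the boundary of its domain. By the implicit function theorem, $V_T$ and $\pi_\theta$ are smooth on the open set where $V_T$ is finite. Put $f(x)=Ax+B\pi_\theta(x)$ and $S=q+V_{T-1}$. Dynamic programming gives
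\begin{equation}\label{eq:bellman}
V_T(x)=c(\pi_\theta(x))+S(f(x)),\qquad \nabla c(\pi_\theta(x))+B^\top\nabla S(f(x))=0 .
\end{equation}
We first record the behavior of the expert near the origin, uniformly in the horizon.

\begin{lemma}\label{lem:local}
There is $C_0=\chi^{O(1)}\ge2$ such that the following hold with $r_0=1/C_0$, for all $T\ge1$ and $\theta,\theta'\in\Theta$.
\begin{enumerate}[(a),nosep]
\item $z_T$ and $V_T$ extend holomorphically to $\CBall_{r_0}$, with $\|z_T(x)\|\le C_0\|x\|$ and $|V_T(x)|\le C_0\|x\|^2$.
\item The Jacobian $F=\partial f(0)$ is invertible, and $\|F^{-1}\|\le C_0$.
\item $|V_T-V_{T-1}|\le C_0e^{-T/C_0}$ on $\Ball_{r_0}$.
\item $\|\pi_\theta-\pi_{\theta'}\|\le C_0(\|Q-Q'\|+\|G-G'\|)$ on $\Ball_{r_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Stack all constraints as $\mathcal Gz\le\one$. The matrix $\mathcal G$ is block diagonal, so $\|\mathcal G\|\le2\chi$. Write the objective as $\frac12z^\top\mathcal Hz+\eta\Psi(z)$, where $\Psi(z)=\beta(\mathcal Gz)-\frac12z^\top\mathcal G^\top\mathcal Gz$ and $I\preceq\mathcal H\preceq CI$. For complex $|s|\le\frac12$ we have $|\beta''(s)-1|\le6|s|$. Hence $\|\nabla^2\Psi(z)\|\le\frac12$ on the complex ball $\|z\|\le1/(96\chi^3)$.

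Let $Lx$ be the trajectory from $x$ that minimizes $z^\top\mathcal Hz$. Assumption~\ref{as:plant}(ii) gives $\|L\|\le C$. Let the columns of $Z$ be an orthonormal basis of the trajectories from $0$. A point $z$ is a stationary trajectory from $x$ exactly when
\begin{equation}\label{eq:fixed}
z=Lx-\eta Z(Z^\top\mathcal HZ)^{-1}Z^\top\nabla\Psi(z).
\end{equation}
For complex $\|x\|\le1/C$, the right side is a $\frac12$-contraction of the ball above into itself. Its fixed point has norm at most $2\|Lx\|$, and is holomorphic in $x$ as a uniform limit of iterates. For real $x$ it is real, strictly feasible and stationary, so it equals $z_T(x)$. Substituting it into the objective gives the claim about $V_T$.

(b) Differentiating the second identity in \eqref{eq:bellman} at $0$ gives $(I+B\nabla^2c(0)^{-1}B^\top\nabla^2S(0))F=A$. Here $\nabla^2c(0)\succeq I$, $\|A^{-1}\|\le\chi$, and $\|\nabla^2S(0)\|\le C$ by (a).

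(c) The case $T=1$ follows from (a). Otherwise let $x_1,\dots,x_{T-1}$ be the states of $z_{T-1}(x)$. For $\|x\|\le1/C$, these states and their images under $A$ lie in a ball on which (a) holds and $q(y)\le C\|y\|^2$. The tail costs $v_t=q(x_t)+V_{T-1-t}(x_t)$ satisfy $v_t\le C\|x_t\|^2$ and $v_t-v_{t+1}\ge\frac12\|x_t\|^2$. They therefore decay geometrically, and $\|x_{T-1}\|^2\le2v_{T-1}\le Ce^{-T/C}$. Appending a zero input gives $0\le V_T(x)-V_{T-1}(x)\le q(Ax_{T-1})\le Ce^{-T/C}$.

(d) At the minimizer $z$ for $\theta$, the gradients of the two objectives differ by at most $C(\|Q-Q'\|+\|G-G'\|)\|z\|$. The objective for $\theta'$ is $1$-strongly convex, so this also bounds the distance between the minimizers.

Finally, take $C_0$ large enough for all four parts.
\end{proof}

\subsection{From the Policy to the Power Sums}
The unknown part of $q$ is $\frac12x^\top Qx+\eta\beta(Gx)$. We call its components the \emph{moments} of the task:
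\[
m_2(x)=\tfrac12x^\top(Q+\eta G^\top G)x,\qquad m_j(x)=\frac\eta j\sum_{i=1}^k(a_i^\top x)^j\quad(j\ge3).
\]
We recover the moments only up to an ambiguity. For a double integrator, for example, a bound on the position and the same bound on position plus velocity contribute the same barrier terms, shifted by one time step. The next definition allows for this.

\begin{definition}\label{def:accurate}
A \emph{shaping term} of degree $j$ is a polynomial $w(Ax)-w(x)$, where $w$ is a real homogeneous polynomial of degree $j$ with $w(x+Bu)=w(x)$ for all $x,u$. A real homogeneous polynomial $\hat m_j$ of degree $j$ is \emph{$\epsilon$-accurate} if $\hat m_j-m_j$ is the sum of a shaping term of degree $j$ and a polynomial $e_j$ with $|e_j|\le\epsilon$ on $\CBall_1$.
\end{definition}

Let $\Pi=I-BB^\dagger$. Suppose $\pi$ is holomorphic near $0$, with $\pi(0)=0$, and $f_\pi(x)=Ax+B\pi(x)$ is invertible near $0$. Define
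\begin{equation}\label{eq:inversion}
\begin{aligned}
S_\pi(y)&=-\int_0^1\nabla c\big(\pi\circ f_\pi^{-1}(\Pi y+sBB^\dagger y)\big)^\top B^\dagger y\;ds,\\
\Inv[\pi](x)&=S_\pi(x)-S_\pi(f_\pi(x))-c(\pi(x))-\eta\beta(A_xx).
\end{aligned}
\end{equation}
These formulas involve only $\pi$ and the plant.

\begin{lemma}\label{lem:identity}
Let $W(y)=S(\Pi y)$. Near the origin,
\[
\Inv[\pi_\theta](x)=\sum_{j\ge2}m_j(x)+\big[W(Ax)-W(x)\big]+\big[V_{T-1}(x)-V_T(x)\big].
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}(b) and \eqref{eq:bellman}, $-\nabla c(\pi_\theta\circ f^{-1}(y))=B^\top\nabla S(y)$ near $0$. Thus $S_{\pi_\theta}(y)$ is the integral of $\nabla S$ along the segment from $\Pi y$ to $y$, and $S_{\pi_\theta}=S-W$. Since $\Pi B=0$, we have $W(f(x))=W(Ax)$. Now substitute $S=q+V_{T-1}$ and the first identity in \eqref{eq:bellman}.
\end{proof}

The components of $W(Ax)-W(x)$ are shaping terms. Although the closed loop is nonlinear, the ambiguity involves only the linear map $A$, so it does not mix degrees. This will let us reweight the moments separately.

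\begin{lemma}\label{lem:stable}
Let $0<r\le1/C$ and $0\le\xi\le1/C$. Let $\hat\pi$ be holomorphic on $\CBall_r$ and real at real points, with $\hat\pi(0)=0$ and $\|\hat\pi-\pi_\theta\|\le\xi r$ on $\CBall_r$. Then for every $j\ge2$, the degree-$j$ component of $\Inv[\hat\pi]$ is $\epsilon$-accurate with
\[
\epsilon=(C/r)^j\xi+C^je^{-T/C}.
\]
\end{lemma}
\begin{proof}
Write $\hat f=f_{\hat\pi}$. On $\CBall_{r/2}$, Cauchy's estimate gives $\|\partial\hat f-\partial f\|\le2\chi\xi$ and $\|\partial f-F\|\le Cr$. For small enough $r$ and $\xi$, both $x-F^{-1}f(x)$ and $x-F^{-1}\hat f(x)$ are therefore $\frac12$-Lipschitz there. By the contraction principle, $f$ and $\hat f$ have holomorphic, $2C_0$-Lipschitz inverses on $\CBall_{r/(4C_0)}$, and these differ by at most $2C_0\chi\xi r$.

On a ball of radius $r/C$, every map composed in \eqref{eq:inversion} vanishes at $0$ and is $C$-Lipschitz, and each changes by at most $C\xi r$ when $\pi_\theta$ is replaced by $\hat\pi$. Hence $|\Inv[\hat\pi]-\Inv[\pi_\theta]|\le C\xi$ on $\CBall_{r/C}$.

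Next, $|V_T-V_{T-1}|\le1$ on $\CBall_{r_0}$. Lemma~\ref{lem:local}(c) and Lemma~\ref{lem:propagate}, applied with $E=\Ball_{r_0/12}$, give $|V_T-V_{T-1}|\le Ce^{-T/C}$ on $\CBall_{r_0/24}$. Take degree-$j$ components in Lemma~\ref{lem:identity} and apply Cauchy's estimate to these two errors.
\end{proof}

\subsection{From the Power Sums to a Faithful Policy}
We next build a convex polynomial that is negligible inside the constraints and prohibitive on their boundary. Its degree is
\begin{equation}\label{eq:J}
J=2n+4,\qquad n=\Big\lceil\sqrt{D/\gamma}\,\log\big(2^{11}\chi^2D^2\Vb/\gamma^3\big)\Big\rceil .
\end{equation}

\begin{lemma}\label{lem:penalty}
There is an explicit convex polynomial $P(s)=\sum_{j=4}^JP_js^j\ge0$, with $|P_j|\le5^J$, such that
\[
P(s)\le\frac{\gamma s^2}{16\chi^2}\quad\text{for }-D\le s\le1-\gamma,\qquad P(s)\ge4\Vb\quad\text{for }s\ge1 .
\]
\end{lemma}
\begin{proof}
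Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. The map $\lambda(s)=(2s+D-1+\gamma)/(D+1-\gamma)$ sends $[-D,1-\gamma]$ onto $[-1,1]$. Define $P$ by $P(0)=P'(0)=0$ and
\[
P''(s)=\frac{\gamma}{8\chi^2}\cdot\frac{s^2}{D^2}\cdot\mathcal T_n(\lambda(s))^2 .
\]
Convexity, nonnegativity and the upper bound follow at once. For complex $|s|\le1$ we have $|\lambda(s)|\le2$, so the Chebyshev recurrence gives $|\mathcal T_n(\lambda(s))|\le5^n$. Cauchy's estimate then bounds the coefficients.

For $s\in[1-\gamma/2,1]$ we have $s^2\ge\frac12$ and $\lambda(s)\ge1+\gamma/(2D)$. Since $\mathcal T_n(1+y)\ge\frac12(1+\sqrt{2y})^n$ for $y\ge0$, it follows that $\mathcal T_n(\lambda(s))^2\ge\frac14e^{n\sqrt{\gamma/D}}$. Hence
\[
P(1)=\int_0^1(1-s)P''(s)\,ds\ge\frac{\gamma^3e^{n\sqrt{\gamma/D}}}{512\chi^2D^2}\ge4\Vb,
\]
and $P$ is nondecreasing on $[0,\infty)$.
\end{proof}

For a state cost $\hat g$ and a polytope $\hat X\subseteq X_0$, define the policy $\MPC(\hat g,\hat X)$ as follows. It minimizes $\sum_{t\ge0}[\frac12u_t^\top Ru_t+\hat g(x_{t+1})]$ over plans from the current state with $x_t\in\hat X$ for $t\ge1$, and applies the first input.

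\begin{lemma}\label{lem:control}
Let $\epsilon_\star=\gamma\eta/(16J^2(10R_X)^J)$.
\begin{enumerate}[(a),nosep]
\item If $\hat m_2,\dots,\hat m_J$ are $\epsilon_\star$-accurate, then $\MPC(\hat g,X_0)$ is faithful for $\hat g=\hat m_2+\eta^{-1}\sum_{j=4}^JjP_j\hat m_j$.
\item If $\hat m_2$ is $\frac\gamma{16}$-accurate and $\|\hat a_i-a_i\|\le\gamma/(2R_X)$ for all $i$, then $\MPC(\hat m_2,\hat X)$ is faithful for $\hat X=\{x\in X_0:\hat a_i^\top x\le1-\gamma/2\text{ for all }i\}$.
\end{enumerate}
In both cases the policy solves a strongly convex problem.
\end{lemma}
\begin{proof}
(a) By linearity, $\hat g(x)=g(x)+w(Ax)-w(x)$, where $w(x+Bu)=w(x)$ and $w(0)=0$, and
\[
g(x)=m_2(x)+\sum_iP(a_i^\top x)+e(x),\qquad e=e_2+\eta^{-1}\sum_{j=4}^JjP_je_j .
\]
Cauchy's estimate gives $\|\nabla^2e_j\|\le2\epsilon_\star(2R_X)^j$ on $X_0$. So on $X_0$ we have $\|\nabla^2e\|\le\gamma/8$ and $|e(x)|\le\gamma\|x\|^2/16$, and $g$ is strongly convex there. Along any plan, $w(Ax_t)=w(x_{t+1})$ and $x_t\to0$. Therefore
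\[
\sum_{t\ge1}\big[w(Ax_t)-w(x_t)\big]=-w(Ax_0),
\]
which is the same for all plans from $x_0$. The policy thus equals $\MPC(g,X_0)$, and it is well defined whenever a plan exists.

Let $V^\star_\gamma(x_0)\le\Vb$. On the plan that attains $V^\star_\gamma(x_0)$, every $a_i^\top x_t$ with $t\ge1$ lies in $[-D,1-\gamma]$. By \eqref{eq:eta} and Lemma~\ref{lem:penalty}, each of $\frac\eta2\|Gx_t\|^2$, $\sum_iP(a_i^\top x_t)$ and $e(x_t)$ is at most $\frac\gamma8\cdot\frac12x_t^\top Qx_t$. So the optimal value of $\MPC(g,X_0)$ at $x_0$ is at most $(1+3\gamma/8)V_\gamma^\star(x_0)$.

The tail of a plan is a plan. Hence the closed loop stays feasible, and the optimal value, which is nonnegative, drops by at least the incurred stage cost at each step. Write $\mathrm{Cost}$ for the total cost \eqref{eq:system} of the closed loop. Summing over time gives
\[
(1-\gamma/8)\,\mathrm{Cost}+\sum_{t\ge1}\sum_iP(a_i^\top x_t)\le(1+3\gamma/8)V_\gamma^\star(x_0)\le2\Vb .
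\]
It follows that $\mathrm{Cost}\le(1+\gamma)V_\gamma^\star(x_0)$. It also follows that $P(a_i^\top x_t)<4\Vb$, so $a_i^\top x_t<1$ for all $i$ and all $t\ge1$.

(b) The polytope $\hat X$ lies in $X$ and contains $\{x\in X_0:Gx\le(1-\gamma)\one\}$. The argument above, with $P=0$ and $e=e_2$, gives recursive feasibility and the cost bound. Safety follows from $\hat X\subseteq X$.
\end{proof}

\subsection{Learning from Trajectories}
It remains to estimate $\pi_\theta$ near the origin. As in \cite{source}, we first take the data to be expert trajectories from random initial states. We record them only to finite precision.

\begin{assumption}\label{as:traj}
The initial distribution $\mathcal D$ has density at most $1/\vol(\Ball_\rho)$ for some $\rho\in(0,1]$, and $\Prob_{\mathcal D}[V_T(x_0)\le\Vb]\ge p>0$. The data are $N$ closed-loop trajectories $(x_t,u_t)_{t=0}^K$ of $\pi_\theta$ from independent $x_0\sim\mathcal D$, each stopped if it becomes infeasible. Every state and input is recorded with an arbitrary error of norm at most $2^{-b}$.
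\end{assumption}
For example, $\mathcal D$ may be uniform on a tiny ball far from the origin. The cost condition is compatible with long horizons. If $x_0$ has an infinite trajectory of cost $v$ on which all slacks are at least $s\in(0,1]$, then $V_T(x_0)\le(1+2\eta\chi^2/s)v$ for all $T$, because $\beta(y)\le y^2/(2s)$ for $y\le1-s$. We set
\[
\Lambda_1=d\Vb^2/\eta+d\log(1/\rho)+\log(1/p),\qquad\Lambda_2=J\log(2R_X)+\log(1/\eta).
\]

Exact MPC can map an open set of states onto a face of $X$. The next lemma shows that the barrier prevents such a collapse, so the demonstrations reach the origin with some volume left.

\begin{lemma}\label{lem:volume}
Let $r=r_0/12$ and $T,K\ge C\Vb$. Under Assumption~\ref{as:traj}, there is $v\in(0,1)$ with $\log(1/v)\le C\Lambda_1$ and the following property. For every Borel set $Y\subseteq\Ball_r$ with $\vol(Y)\le v\vol(\Ball_r)$, a demonstration visits $\Ball_r\setminus Y$ with probability at least $p/2$.
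\end{lemma}
\begin{proof}
We first show that trajectories reach $\Ball_r$, by a standard argument for MPC without terminal conditions (cf.\ \cite{boccia}). Let $V_T(x)\le\Vb$ and $y=f(x)$. By \eqref{eq:bellman}, $V_{T-1}(y)\le V_T(x)-\frac12\|y\|^2$. Some state of $z_{T-1}(y)$ therefore has squared norm at most $2\Vb/(T-1)\le r_0^2$. Follow $z_{T-1}(y)$ to that state, and then act optimally until time $T$. By Lemma~\ref{lem:local}(a),
\[
V_T(y)\le V_{T-1}(y)+\frac{2C_0\Vb}{T-1}\le V_T(x)-\tfrac12\|y\|^2+\tfrac14r^2 .
\]
Let $t_\star$ be the first time $t\ge1$ with $x_t\in\Ball_r$. If $V_T(x_0)\le\Vb$, then $V_T(x_t)\le\Vb$ for all $t<t_\star$, and $t_\star\le K_0:=\lfloor4\Vb/r^2\rfloor+1\le K$.

We next invert the closed loop. The map $\nabla c$ is a diffeomorphism from the interior of $U$ onto $\R^{d_u}$, and its inverse is $1$-Lipschitz. By \eqref{eq:bellman}, the smooth map
\[
\psi(y)=A^{-1}\big(y-B(\nabla c)^{-1}(-B^\top\nabla S(y))\big)
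\]
satisfies $\psi(f(x))=x$. Let $V_T(x)\le\Vb$ and $y=f(x)$ again. Every barrier term along $z_T(x)$ is at most $\Vb$, so every slack is at least $e^{-1-\Vb/\eta}$. The stage costs along $z_T(x)$ thus have Hessians of norm at most $Ce^{2\Vb/\eta}$. Let $L$ be as in \eqref{eq:fixed}, for horizon $T-1$. For small $h$, $S(y+h)$ is at most $q(y+h)$ plus the cost of $z_{T-1}(y)+Lh$, with equality at $h=0$. Hence $0\preceq\nabla^2S(y)\preceq Ce^{2\Vb/\eta}I$, and $\|\partial\psi(y)\|\le M:=Ce^{2\Vb/\eta}$.

Consider the initial states with $V_T(x_0)\le\Vb$, $t_\star=t$ and $x_t\in Y$. They form the image under $\psi^t$ of a subset of $Y$ on which $|\det\partial\psi^t|\le M^{dt}$. Their volume is therefore at most $M^{dt}\vol(Y)$. Summing over $t\le K_0$ gives
\[
\Prob[V_T(x_0)\le\Vb,\ x_{t_\star}\in Y]\le K_0M^{dK_0}v/\rho^d .
\]
Choose $v$ so that the right side equals $p/2$.
\end{proof}

We call $\hat\theta\in\Theta$ \emph{consistent} with the data if every recorded state--input pair is within $2^{-b}$, in each of its two components, of some pair $(x,\pi_{\hat\theta}(x))$. The true task is consistent, and finding a consistent task is behavior cloning over barrier MPC policies. We can now prove our main theorem.

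\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:traj} and condition \eqref{eq:eta} hold, let $\delta\in(0,1)$, and suppose that
\[
T\ge C(\Vb+\Lambda_2),\quad K\ge C\Vb,\quad b\ge C\Lambda_1\Lambda_2,\quad N\ge\frac Cp\Big(d(d+k)\Lambda_1\Lambda_2+\log\frac1\delta\Big).
\]
With probability at least $1-\delta$, for every consistent task $\hat\theta=(\hat Q,\hat G)$, the policy $\MPC(\hat g,X_0)$ with
\[
\hat g(x)=\tfrac12x^\top(\hat Q+\eta\hat G^\top\hat G)x+\sum_{i=1}^kP(\hat a_i^\top x)
\]
is faithful to the true task. Here $\hat a_i^\top$ are the rows of $\hat G$.
\end{theorem}
\begin{proof}
Take $r$ and $v$ from Lemma~\ref{lem:volume}. Fix $r'=1/C\le r/2$ small enough for Lemma~\ref{lem:stable}. Choose $\xi$ with $\log(1/\xi)\le C\Lambda_2$ so that the first error term of that lemma, at radius $r'$, is at most $\epsilon_\star/4$ for all $j\le J$. The condition on $T$ gives the same bound for the second term.

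Call $\theta'\in\Theta$ \emph{far} if $\|\pi_{\theta'}-\pi_\theta\|>\xi r'$ somewhere on $\CBall_{r'}$. Let $\alpha=1/(10\log(8ed/v))$, and define $\epsilon$ by $72\epsilon^\alpha=\xi r'$. Then $\log(1/\epsilon)\le C\Lambda_1\Lambda_2$. The map $(\pi_{\theta'}-\pi_\theta)/2$ is bounded by $1$ on $\CBall_{12r}$. If $\theta'$ is far, Lemma~\ref{lem:propagate} therefore shows that
\[
Y_{\theta'}=\{x\in\Ball_r:\|\pi_{\theta'}(x)-\pi_\theta(x)\|\le2\epsilon\}
\]
has volume less than $v\vol(\Ball_r)$.

The far tasks contain an $(\epsilon/C_0)$-net of size at most $(C/\epsilon)^{d(d+k)}$ in the norm $\|Q\|+\|G\|$. By Lemma~\ref{lem:volume}, the probability that no demonstration visits $\Ball_r\setminus Y_{\theta'}$ is at most $e^{-pN/2}$ for each net point $\theta'$. Take a union bound and apply Lemma~\ref{lem:local}(d). With probability at least $1-\delta$, every far task has a policy that differs from $\pi_\theta$ by more than $\epsilon$ at some demonstrated state in $\Ball_r$. On the other hand, all these policies are $C$-Lipschitz on $\Ball_{2r}$. The policy of a consistent task thus differs from $\pi_\theta$ by at most $C2^{-b}\le\epsilon$ at such states. So $\hat\theta$ is not far.

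Now apply Lemma~\ref{lem:stable} twice with $\hat\pi=\pi_{\hat\theta}$. The components of $\Inv[\pi_{\hat\theta}]$ of degrees $2,\dots,J$ are $(\epsilon_\star/2)$-accurate for $\theta$. Taking $\xi=0$, they are $(\epsilon_\star/4)$-accurate for $\hat\theta$. Shaping terms form a linear space, so the moments of $\hat\theta$ are $\epsilon_\star$-accurate for $\theta$. Lemma~\ref{lem:control}(a) applied to these moments gives the claim.
\end{proof}

The requirements on $T$, $K$, $b$ and $N$ are polynomial in $d,k,\chi,D,\Vb,1/\gamma,1/\eta,1/p$ and in the logarithms of $R_X$, $1/\rho$ and $1/\delta$. The proof uses only the demonstrated states near the origin, where no constraint is close to active, and it does not need $\hat G$ to be close to $G$. We do not claim that a consistent task can be found efficiently.

\subsection{Learning Efficiently from Noisy Labels}
When the data cover a neighborhood of the origin, we can tolerate noise and avoid nonconvex fitting.

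\begin{assumption}\label{as:noisy}
The data are $N$ independent pairs $(x,\pi_\theta(x)+\sigma\zeta)$, with independent $x\sim\mathcal D$ and $\zeta\sim\mathcal N(0,I)$. As measures, $\mathcal D\ge p\Unif(\Ball_\rho)$ for some $p>0$ and $0<\rho\le(Cd)^{-2}$.
\end{assumption}

\begin{definition}\label{def:nondeg}
Let $\ell\ge1$ be an integer and $\tau\in(0,1]$. Let $\Phi$ be the matrix whose $i$th column is $(a_i,a_i^{\otimes2},\dots,a_i^{\otimes\ell})$. Let $B_1$ be the first column of $B$, and put $\omega_i=(a_i^\top B_1)(a_i^\top A^{-1}B_1)$. The constraints are \emph{$(\ell,\tau)$-nondegenerate} if $\Phi^\top\Phi\succeq\tau^2I$ and $|\omega_i|\ge\tau$ for all $i$.
\end{definition}
For fixed $\ell$, up to $\binom{d+\ell-1}{\ell}$ arbitrary constraints become nondegenerate after a small random perturbation, with high probability and with an inverse polynomial $\tau$ (Lemma~\ref{lem:smoothed}).

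\begin{theorem}\label{thm:noisy}
Let Assumptions~\ref{as:plant} and~\ref{as:noisy} and condition \eqref{eq:eta} hold, and let $\delta\in(0,1)$. In each of the following cases, a learner returns a faithful policy with probability at least $1-\delta$. It uses a number of arithmetic operations and eigenvalue computations polynomial in the stated $N$ and in the size of the plant.
\begin{enumerate}[(a)]
\item The task is arbitrary, $T\ge C\Lambda_2$, and $N=(R_X/\rho)^{O(J)}\big(\frac{1+\sigma}{p\eta}\big)^{O(1)}\log\frac2\delta$.
\item The constraints are $(\ell,\tau)$-nondegenerate, $T\ge C\log\Gamma$, and $N=\big(\frac{(1+\sigma)\Gamma}{p}\big)^{O(1)}$, where $\Gamma=\frac{R_X}{\rho^\ell\eta\tau\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fit a polynomial $\hat\pi$ by least squares as in Lemma~\ref{lem:regression}, with failure probability $\delta/2$. Let $\hat m_j$ be the components of $\Inv[\hat\pi]$. Those up to degree $j$ are obtained from \eqref{eq:inversion} by arithmetic on truncated power series with at most $(d+1)^j$ coefficients. Apply Lemma~\ref{lem:stable} with $r=\rho/2$. For (a), taking $\xi=\rho^{O(J)}\epsilon_\star$ makes $\hat m_2,\dots,\hat m_J$ $\epsilon_\star$-accurate, and Lemma~\ref{lem:control}(a) applies.

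For (b), we can make $\hat m_2,\dots,\hat m_{2\ell+3}$ $\epsilon$-accurate, where $\epsilon$ is any fixed power of $1/\Gamma$. Note that $(Cd)^\ell$, $k$ and $1/\gamma$ are all $\Gamma^{O(1)}$. Differentiation along $B_1$ annihilates $w(x)$, and differentiation along $A^{-1}B_1$ annihilates $w(Ax)$. The mixed derivative therefore removes every shaping term, while
\[
\partial_{B_1}\partial_{A^{-1}B_1}m_{j+2}(x)=\eta(j+1)\sum_i\omega_i(a_i^\top x)^j\qquad(j\ge1).
\]
The coefficients of $e_j$ are at most $d^{j/2}\epsilon$, by Cauchy's estimate on a polydisc. We thus obtain the tensors $\sum_i\omega_ia_i^{\otimes j}$ for $2\le j\le2\ell+1$, with error $\Gamma^{O(1)}\epsilon$.

We decompose them by simultaneous diagonalization \cite{leurgans,bhaskara}. For $\|x\|\le2$ the tensors give, with error $\Gamma^{O(1)}\epsilon$, the matrices
\[
M_0=\Phi\Diag(\omega_i)\Phi^\top,\qquad M(x)=\Phi\Diag(\omega_i\,a_i^\top x)\Phi^\top .
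\]
The nonzero singular values of $M_0$ are at least $\tau^3$. Discarding the singular values below $\tau^3/2$ from its estimate leaves a matrix of rank $k$. By Fact~\ref{fact:matrix}(a), we can then estimate
\[
M(x)M_0^\dagger=\Phi\Diag(a_i^\top x)\Phi^\dagger
\]
with error $\Gamma^{O(1)}\epsilon$. This matrix is diagonalized by $\Phi$ together with an orthonormal basis of $\ker\Phi^\top$, with condition number $\Gamma^{O(1)}$. By Fact~\ref{fact:matrix}(b), the computed eigenvalues lie within $\epsilon'=\Gamma^{O(1)}\epsilon$ of $\{0,a_1^\top x,\dots,a_k^\top x\}$.

Put $a_0=0$. The map $a\mapsto(a,\dots,a^{\otimes\ell})$ is $\ell^2\chi^\ell$-Lipschitz on $\Ball_\chi$, so $\|a_i-a_j\|\ge\tau/(\ell^2\chi^\ell)$ for $0\le i<j\le k$. Draw a uniformly random unit vector $y$. With probability at least $1-\delta/2$, the numbers $a_i^\top y$ are separated by some known $\Delta=\Gamma^{-O(1)}\le1$. Let $t=\Delta/(8\chi)$, and compute the eigenvalues at $x=y$ and at $x=y+th$ for each coordinate vector $h$.

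Take $\epsilon$ small enough that $\epsilon'\le\Delta/16$. For each $i\ge1$, exactly one computed eigenvalue is then within $\epsilon'$ of $a_i^\top x$, and the remaining ones are within $\epsilon'$ of $0$. Eigenvalues at $y$ and at $y+th$ are within $\Delta/4$ if they belong to the same $i$, and at least $3\Delta/4$ apart otherwise. So we can match them. The real parts of their difference quotients give each $a_i^\top h$ within $2\epsilon'/t$. For $\epsilon$ a large enough power of $1/\Gamma$, Lemma~\ref{lem:control}(b) applies.
\end{proof}

Combining this with Section~\ref{sec:goal} gives the separation.

\begin{corollary}\label{cor:separation}
Consider the family of Theorem~\ref{thm:lower} with $\gamma=1/20$, $\eta=1/640$, $\sigma=1$, and $T$ at least a large constant times $\log d$. From barrier MPC, a faithful policy can be learned with probability $0.9$ using $d^{O(1)}$ non-adaptive queries and polynomial time. From exact MPC, or from any randomized smoothing of it, this requires $2^{\Omega(d)}$ queries.
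\end{corollary}
\begin{proof}
The family has $\chi=2$, $D=4$ and $R_X=\sqrt d$. Its constraint $a_1=4s/d$ is $(1,16/d^2)$-nondegenerate. Apply Theorem~\ref{thm:noisy}(b) with $\mathcal D=\Unif(\Ball_\rho)$ and $\rho=(Cd)^{-2}$, and Theorem~\ref{thm:lower}.
\end{proof}

\section{The Limits of Extrapolation}\label{sec:limits}
The degree $J$ governs the precision in Theorem~\ref{thm:main} and the exponent in Theorem~\ref{thm:noisy}(a). We close with a scalar example showing that both dependences are needed.

\begin{theorem}\label{thm:tight}
Let $H=\infty$, let $\gamma$ be at most a small absolute constant, and let $m\ge\gamma^{-1/2}\log(1/\gamma)$ be an integer. There are a scalar plant, a budget $\Vb$ and two tasks $\theta_1,\theta_2$ with $\chi=2$, $D=11$ and $\log(kR_X\Vb)=O(m\sqrt\gamma)$, so that $J=O(m)$, with the following property. Let $T$ be arbitrary, and let $\mathcal D$ be supported in $[-\rho,\rho]$ with $\rho$ at most a small absolute constant. A learner that returns a faithful policy with probability at least $2/3$ on each task needs
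\begin{enumerate}[(a),nosep]
\item $N\ge\sigma^2\rho^{-m}/9$ pairs, if the labels have Gaussian noise of level $\sigma$;
\item precision $b\ge m-4$, for any $N$ and $K$, if trajectories are recorded with arbitrary errors of size $2^{-b}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Fact~\ref{fact:roots} with $k=\lceil m\exp(m\sqrt{8\gamma/\kappa})\rceil$. The condition on $m$ gives $\log k=O(m\sqrt\gamma)$, which is less than $m/2$ for small $\gamma$. After scaling, we obtain $\mu,\nu\in\R_+^k$ with the same first $m$ power sums, $\max_i\mu_i=1$, and $1+8\gamma\le\max_i\nu_i\le k^{1/m}\le e$. Let $A=-1$, $B=Q=R=1$, $X_0=U=[-4\sqrt k,4\sqrt k]$ and $\Vb=6k$. Let the tasks have $G=\mu/\sqrt k$ and $G=\nu/\sqrt k$. These have equal norms, at most $1$, so the parameters are as claimed.

No policy is faithful to both tasks. Start at $x_0=-4\sqrt k$ and write $x_1=y\sqrt k$. As in \eqref{eq:golden}, the cost is at least $\frac k2h(y)$, where $h(y)=(4-y)^2+\varphi y^2$. For $\theta_1$, taking $y=1-\gamma$ and then following the unconstrained optimum shows that $V^\star_\gamma(x_0)\le\frac k2h(1-\gamma)\le\frac{11}2k\le\Vb$. For $\theta_2$, the same construction with $y=\frac13$ respects the margin, but its cost may exceed $6k$; it is at most $8k$. We therefore enlarge the budget to $\Vb=8k$, which does not affect the stated parameters, so that $x_0$ is covered by Definition~\ref{def:faithful} for both tasks. Safety for $\theta_2$ forces $y\le1/(1+8\gamma)\le1-6\gamma$. Since $h'\le-2.7$ on $(-\infty,1]$, this gives $h(y)\ge h(1-\gamma)+13.5\gamma>(1+\gamma)h(1-\gamma)$. The cost bound for $\theta_1$ then fails.

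The two barrier objectives have the same Taylor expansion through degree $m$. By \eqref{eq:fixed}, $\pi_{\theta_1}(x)-\pi_{\theta_2}(x)=O(|x|^m)$ as $x\to0$. The difference is bounded by $2$ on the disc of radius $r_0$, so the Schwarz lemma gives
\[
|\pi_{\theta_1}(x)-\pi_{\theta_2}(x)|\le2(C_0\rho)^m\le2\rho^{m/2}\qquad\text{for }|x|\le\rho\le C_0^{-2}.
\]
In (a), the two laws of the data are thus within total variation distance $\sqrt N\rho^{m/2}/\sigma$. This distance must be at least $1/3$.

For (b), the proof of Lemma~\ref{lem:local}(b) gives $|f'(0)|=c''(0)/(c''(0)+S''(0))\le\frac12$. For small $\rho\le\frac14$, both closed loops are therefore $\frac34$-contractions of $[-\rho,\rho]$. From a common initial state, their states differ by at most $8\rho^{m/2}$ at all times. Their inputs $u_t=x_{t+1}+x_t$ differ by at most $16\rho^{m/2}\le2^{4-m}$. If $b<m-4$, the two tasks can produce identical records.
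\end{proof}

For $\rho\le1/R_X$ and $\sigma=1$, part (a) gives $N\ge(R_X/\rho)^{\Omega(J)}$, which matches the exponent of Theorem~\ref{thm:noisy}(a). Our results leave open whether adaptive noisy queries far from the origin can avoid this exponent, and whether the input constraints may also be unknown.

\appendix
\section{Preliminaries and Technical Lemmas}
We use the following published results.

\begin{fact}\label{fact:poly}
Let $g$ be a real polynomial of degree at most $n$.
\begin{enumerate}[(a),nosep]
\item \textup{(\cite{brudnyi})} If $E$ is a measurable subset of a convex body $\mathcal K\subset\R^d$, then $\sup_{\mathcal K}|g|\le(4d\vol(\mathcal K)/\vol(E))^n\sup_E|g|$.
\item \textup{(Bernstein)} If $g$ is univariate, then $|g(\mathrm i)|\le(1+\sqrt2)^n\sup_{[-1,1]}|g|$.
\item \textup{(\cite{carbery})} If $a$ is a Gaussian vector and $\E g(a)^2>0$, then $\Prob[|g(a)|\le\epsilon(\E g(a)^2)^{1/2}]\le O(n\epsilon^{1/n})$.
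\end{enumerate}
\end{fact}

\begin{fact}[\cite{stewart,tropp}]\label{fact:matrix}\
\begin{enumerate}[(a),nosep]
\item If $M$ and $M'$ have equal rank, then $\|M^\dagger-M'^\dagger\|\le2\|M^\dagger\|\|M'^\dagger\|\|M-M'\|$.
\item If $M=Z\Diag(\lambda_i)Z^{-1}$, the eigenvalues of $M'$ lie in the discs of radius $\|Z\|\|Z^{-1}\|\|M-M'\|$ about the $\lambda_i$. Each connected component of their union contains equally many eigenvalues of $M$ and of $M'$.
\item Let $Y_i$ be independent positive semidefinite $n\times n$ matrices with $\|Y_i\|\le L$ and $\sum_i\E Y_i\succeq\mu I$. Then $\sum_iY_i\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/(8L)}$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Theorem~3.2 and Corollary~2.8]{anari}}]\label{fact:roots}
There is an absolute constant $\kappa>0$ with the following property. For all integers $m,k$ with $2\log k<m<k$, there are nonzero $\mu,\nu\in\R_+^k$ with $\sum_i\mu_i^j=\sum_i\nu_i^j$ for $1\le j\le m$ and $\max_i\nu_i\ge\big(1+\kappa\,m^{-2}\log^2(2k/m)\big)\max_i\mu_i$.
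\end{fact}

\subsection{Approximation Lemmas}
The first lemma is a Remez inequality for analytic maps. Estimates of this type are classical \cite{brudnyi,nazarov}, and we prove the form that we need.

\begin{lemma}\label{lem:propagate}
Let $g$ be a vector-valued holomorphic map on $\CBall_{12r}$ with $\|g\|\le1$. Suppose that $\|g\|\le\epsilon$ on a measurable set $E\subseteq\Ball_r$ with $\vol(E)\ge v\vol(\Ball_r)$, where $\epsilon,v>0$. Then $\|g\|\le36\epsilon^\alpha$ on $\CBall_{r/2}$, where $\alpha=1/(10\log(8ed/v))$.
\end{lemma}
\begin{proof}
We may assume that $\epsilon\le1$ and that $E$ is closed. First consider a holomorphic map $h$ of one variable, with $\|h\|\le1$ on $|\zeta|\le5$ and $\|h\|\le\epsilon$ on a closed subset of $[0,1]$ of length at least $\lambda$. Choose nodes $\zeta_1,\dots,\zeta_n$ in this subset with $|\zeta_i-\zeta_j|\ge|i-j|\lambda/n$. On $|\zeta|\le1$, the Lagrange interpolant of $h$ has norm at most
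\[
\epsilon\sum_{i=1}^n\frac{(2n/\lambda)^{n-1}}{(i-1)!\,(n-i)!}=\epsilon\frac{(4n/\lambda)^{n-1}}{(n-1)!}\le\epsilon(4e/\lambda)^n .
\]
Hermite's formula on the circle of radius $5$ bounds the remainder by $\frac542^{-n}$. Take $n=\lfloor\log(1/\epsilon)/\log(8e/\lambda)\rfloor$. Then
\begin{equation}\label{eq:onedim}
\|h(\zeta)\|\le3\cdot2^{-n}\le6\epsilon^{\log2/\log(8e/\lambda)}\qquad(|\zeta|\le1),
\end{equation}
which also holds trivially if $n=0$.

Fix $x\in\Ball_r$. For a unit vector $e$, let $L(e)$ be the length of the ray from $x$ in direction $e$ inside $\Ball_r$, and let $L_E(e)$ be the length of its intersection with $E$. In polar coordinates about $x$, $\vol(\Ball_r)=\frac1d\int L^d$ and $\vol(E)\le\int L^{d-1}L_E$. So some ray has $L_E\ge(v/d)L>0$. Apply \eqref{eq:onedim} to $h(\zeta)=g(x+\zeta Le)$ at $\zeta=0$. This gives $\|g\|\le6\epsilon^{\log2/\log(8ed/v)}$ on $\Ball_r$.

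For $x+\mathrm iy\in\CBall_{r/2}$, apply \eqref{eq:onedim} again to $h(\zeta)=g(x+\zeta y)$, with this new bound, $\lambda=1$ and $\zeta=\mathrm i$. The claim follows because $(\log2)^2/\log(8e)>1/10$.
\end{proof}

\begin{lemma}\label{lem:regression}
Let Assumption~\ref{as:noisy} hold and let $\xi,\delta\in(0,1)$. From $N=\big(\frac{1+\sigma}{p\xi\rho}\big)^{O(1)}\log\frac2\delta$ pairs, least squares computes in time polynomial in $N$ a real polynomial map $\hat\pi$ with $\hat\pi(0)=0$. With probability at least $1-\delta$, it satisfies $\|\hat\pi-\pi_\theta\|\le\xi\rho/2$ on $\CBall_{\rho/2}$.
\end{lemma}
\begin{proof}
We may take $\rho\le(r_0/20d)^2$. Let $n$ be the least integer with $\rho^{n/2}\le\sqrt p\,\xi\rho/16$, and let $\Xi=2(20d)^n$. Then $\Xi\le2\rho^{-n/2}\le(p\xi\rho)^{-O(1)}$. Write $\|\cdot\|_{L^2}$ for the norm under $\Unif(\Ball_\rho)$. A real polynomial $g$ of degree at most $n$ satisfies $|g|\le\sqrt2\|g\|_{L^2}$ on at least half of $\Ball_\rho$. Apply Fact~\ref{fact:poly}(a), and then Fact~\ref{fact:poly}(b) to $\zeta\mapsto g(x+\zeta y)$. This gives
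\begin{equation}\label{eq:nikolskii}
|g|\le\Xi\|g\|_{L^2}\quad\text{on }\Ball_\rho\cup\CBall_{\rho/2}.
\end{equation}

Discard the samples outside $\Ball_\rho$, and fit $\hat\pi$ among polynomials of degree at most $n$ that vanish at $0$. Let $\phi$ be the vector of an $L^2$-orthonormal basis of these polynomials. It has at most $\Xi$ entries, and $\|\phi\|\le\Xi$ on $\Ball_\rho$ by \eqref{eq:nikolskii}. By Fact~\ref{fact:matrix}(c), the retained samples satisfy $\sum_i\phi(x_i)\phi(x_i)^\top\succeq\frac{pN}2I$ with probability at least $1-\delta/2$.

Let $\pi_n$ be the degree-$n$ Taylor polynomial of $\pi_\theta$. Since $\|\pi_\theta\|\le1$ on $\CBall_{r_0}$, we have $\|\pi_\theta-\pi_n\|\le(\rho/r_0)^n$ on $\CBall_\rho$. On the retained samples, $\hat\pi-\pi_n$ is the orthogonal projection of this remainder plus the noise onto a space of dimension at most $d_u\Xi$. By Gaussian concentration, with probability at least $1-\delta/2$,
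\[
\Big(\sum_i\|\hat\pi(x_i)-\pi_n(x_i)\|^2\Big)^{1/2}\le\sqrt N(\rho/r_0)^n+\sigma\Big(\sqrt{d_u\Xi}+\sqrt{2\log(2/\delta)}\Big).
\]
Combining these bounds with \eqref{eq:nikolskii}, we obtain on $\CBall_{\rho/2}$
\[
\|\hat\pi-\pi_\theta\|\le\big(1+\Xi\sqrt{2/p}\big)(\rho/r_0)^n+\sigma\Xi\sqrt{\tfrac2{pN}}\Big(\sqrt{d_u\Xi}+\sqrt{2\log(2/\delta)}\Big).
\]
Since $20d\rho/r_0\le\sqrt\rho$, the first term is at most $4\rho^{n/2}/\sqrt p\le\xi\rho/4$. Since $d_u\le d\le1/\rho$, the second is at most $\xi\rho/4$ for the stated $N$.
\end{proof}

\subsection{Nondegeneracy of Perturbed Constraints}
The last lemma follows the leave-one-out approach of \cite{bhaskara}.

\begin{lemma}\label{lem:smoothed}
Let $k\le\binom{d+\ell-1}\ell$ and $\varsigma,\delta\in(0,1)$. Let $a_1,\dots,a_k$ be independent Gaussian vectors with arbitrary means and covariance $\varsigma^2I$. With probability at least $1-\delta$, they are $(\ell,\tau)$-nondegenerate with $\tau=(\varsigma\delta/(\chi k\ell))^{O(\ell)}$.
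\end{lemma}
\begin{proof}
Condition on all $a_j$ with $j\ne i$. Symmetric tensors of order $\ell$ form a space of dimension at least $k$. So some symmetric tensor $Z$ of unit Frobenius norm is orthogonal to every $a_j^{\otimes\ell}$ with $j\neq i$. The distance from $a_i^{\otimes\ell}$ to their span is at least $|g(a_i)|$, where $g(a)=\langle Z,a^{\otimes\ell}\rangle$. The top Hermite component of $g$ gives $\E g(a_i)^2\ge\ell!\,\varsigma^{2\ell}$.

By Fact~\ref{fact:poly}(c), with probability at least $1-\delta/2$, all $k$ distances are at least $(\Omega(\varsigma\delta/(k\ell)))^\ell$. The smallest singular value of $\Phi$ is at least the smallest distance divided by $\sqrt k$. Finally, each factor of $\omega_i$ is Gaussian with standard deviation at least $\varsigma/\chi^2$. With probability at least $1-\delta/2$, all $2k$ factors therefore have magnitude at least $\varsigma\delta/(4k\chi^2)$.
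\end{proof}

\end{document}
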